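# The Worst-Case Price of Pooling $K$ Sources in Linear Regression with Absolute Loss Is $\Theta(\sqrt K)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-source adaptation methods minimize a weighted sum of source losses plus a term computed from unlabeled data, such as the hypothesis-discrepancy of Richard et al. We determine the best worst-case guarantee of this approach for linear regression with loss $|y-y'|^q$, $1\le q<2$. We assume that no two hypotheses differ more on the target than on the source where they differ most, and that the target is labelled by a hypothesis with risk at most $\eta$ on each of the $K$ sources. Minimizing the largest source risk then gives target risk at most $2^q\eta$. We prove that suitable source weights, chosen without labels, give $O_q(K^{1-q/2}\eta)$. Our main result is a matching lower bound, in dimension $K^{O(\log K)}$. It holds even if every example has its own nondecreasing loss of the absolute residual, the regularizer is arbitrary, and both are chosen knowing all marginals and $\eta$. It also holds for source weights minimized jointly with the predictor under a common loss. For the absolute loss, the price is $\Theta(\sqrt K)$.

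## 1 Introduction

A learner with several labelled sources and an unlabelled target has to decide how to combine the sources. The usual answer is to add up their losses, after weighting the sources [11, 18] or the examples [5]. For regression, Richard, de Mathelin, Hébrail, Mougeot and Vayatis [15] bound the target risk by a convex combination of source risks, a hypothesis-discrepancy, an ideal joint error and sampling terms. They derive from this bound an objective for the predictor and the weights. One may hope to improve it with a finer discrepancy, a weight for each example, or a more robust training loss. We ask how much such changes can achieve together.

Our point of comparison is the rule that minimizes the largest source risk [13, 16, 20]. For convex problems its solution also minimizes a weighted risk [16], but the weights depend on the labels. This leaves open whether a sum designed from unlabeled data can do nearly as well.

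We answer the question for linear classes and the losses $|y-y'|^q$ with $1\le q<2$. This range contains the absolute loss, which satisfies the triangle inequality required in [15]. We work under a covering condition that makes the worst-source rule accurate up to $2^q$ times the label error $\eta$.

There are two contributions. The first is an upper bound: some source weights, depending only on the marginals, lose a factor $O_q(K^{1-q/2})$, with no logarithm and no dependence on the dimension. The second and main one is a construction on which this order cannot be improved by reweighting examples, by changing the loss applied to each absolute residual, or by changing the label-free penalty. The losses need not be convex, and they may be tuned to $\eta$. The construction has finite supports and one labelling function shared by all domains, and the gap persists with unlimited data.

## 2 Multi-Source Adaptation for Covered Targets

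**Setting.** There are $K$ sources with marginals $p_k$ and labelling functions $f_k$, and a target $(p_t,f_t)$. Throughout, $1\le q<2$ and $L(y,y')=|y-y'|^q$. Unless stated otherwise, $\mathcal H$ is a linear space of real functions with finite $q$-th moments under all marginals. We write
$$\|v\|_k=(\mathbb E_{p_k}|v|^q)^{1/q},\qquad \epsilon_k(h,h')=\|h-h'\|_k^q,$$
and similarly $\|v\|_t$ and $\epsilon_t$ on the target. The simplex of source weights is $\Delta$. For $\alpha\in\Delta$ and $p_\alpha=\sum_k\alpha_kp_k$, the hypothesis-discrepancy of [15] is
$$HDisc(p_t,p_\alpha;h)=\sup_{h'\in\mathcal H}\Big|\epsilon_t(h,h')-\sum_k\alpha_k\epsilon_k(h,h')\Big|.$$

**Objective.** A labelling has *level $\eta$* if some $h^*\in\mathcal H$ satisfies
$$f_t=h^*\qquad\text{and}\qquad\epsilon_k(h^*,f_k)\le\eta\quad\text{for all }k.$$
We seek a predictor whose target risk is a small multiple of $\eta$. If $f_t$ is only close to $h^*$, the upper bounds below extend by the triangle inequality for $\|\cdot\|_t$.

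### 2.1 Covering and the worst-source rule

**Definition 1.** The sources *cover* the target if $\|v\|_t\le\max_k\|v\|_k$ for all $v\in\mathcal H$.

Equivalently, for every $h$,
$$\sup_{h'\in\mathcal H}\ \min_{\alpha\in\Delta}\Big[\epsilon_t(h,h')-\sum_k\alpha_k\epsilon_k(h,h')\Big]=0 .$$
Thus the one-sided hypothesis-discrepancy vanishes when the weights are chosen after the adversary $h'$. Covering holds in particular if the target is a mixture of the sources.

**Proposition 1.** If the sources cover the target and the labelling has level $\eta$, then for every $h\in\mathcal H$,
$$\epsilon_t(h,f_t)^{1/q}\le\max_k\epsilon_k(h,f_k)^{1/q}+\eta^{1/q}.$$
Every minimizer of $\max_k\epsilon_k(h,f_k)$ has target risk at most $2^q\eta$.

*Proof.* We have $\|h-h^*\|_t\le\max_k(\|h-f_k\|_k+\|f_k-h^*\|_k)$. The largest source risk of a minimizer is at most that of $h^*$. □

### 2.2 A bound for weighted sources

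**Theorem 1.** For each $1\le q<2$ there is a constant $C_q$, with $C_1=\sqrt2$, such that the following holds. If the sources cover the target, there is $\alpha\in\Delta$, depending only on $q$, $\mathcal H$ and the marginals, such that
$$\epsilon_t(h,h')\le C_qK^{1-q/2}\sum_k\alpha_k\epsilon_k(h,h')\qquad\text{for all }h,h'\in\mathcal H.\tag{1}$$
For every labelling of level $\eta$, every minimizer of $\sum_k\alpha_k\epsilon_k(h,f_k)$ has target risk at most $2^qC_qK^{1-q/2}\eta$.

*Proof.* See Appendix A. □

The proof combines $K$ hypotheses with random signs and applies the covering condition to the sum. For $q>1$, a union bound over the sources would cost a power of $\log K$. We avoid it by dropping terms adaptively while the signs are drawn.

## 3 A Matching Lower Bound for Pooled Objectives

### 3.1 Two families of objectives

A *residual loss* is a nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. It is *positive* if $\rho(r)>0$ for all $r>0$. A *penalty* is a function with values in $\mathbb R\cup\{+\infty\}$ that attains a finite minimum.

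**Definition 2.** A *pooled objective* has one of the forms
$$J(h)=\sum_{k=1}^K\mathbb E_{x\sim p_k}\,\rho_k\big(x,|h(x)-f_k(x)|\big)+\Omega(h),\tag{2}$$
$$J(h)=\inf_{\alpha\in\Delta}\Big[\sum_{k=1}^K\alpha_k\,\mathbb E_{x\sim p_k}\,\rho\big(|h(x)-f_k(x)|\big)+\Omega(\alpha,h)\Big].\tag{3}$$
Here $\rho$ and each $\rho_k(x,\cdot)$ are residual losses, and $\Omega$ is a penalty. They may depend on the marginals, $q$ and $\eta$, but not on the labelling.

Form (2) includes importance weighting, weights obtained by minimizing an unlabeled discrepancy, and selection of examples. Each can be combined with least squares, or with Huber's or Tukey's loss using a separate threshold for every example. Form (3) learns source weights together with the predictor. The weighted risk of Theorem 1 has both forms.

### 3.2 Main result

**Theorem 2.** Let $1\le q<2$, $K\ge64$ and $c=1/20000$. There are finitely supported product distributions $p_1,\dots,p_K,p_t$ on $\mathbb R^d$, with $d=K^{O(\log K)}$, such that the sources cover the target for the class $\mathcal H$ of linear functions, and the following holds.

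For every $\eta>0$ and every pooled objective, there are a labelling $f_1=\dots=f_K=f_t=f$ of level $\eta$ and a hypothesis $h^\circ$ such that

1. $\epsilon_t(h^\circ,f)\ge cK^{1-q/2}\eta$;
2. every $h$ with $\epsilon_t(h,f)<cK^{1-q/2}\eta$ satisfies $J(h)\ge J(h^\circ)$, strictly if the residual losses are positive.

Thus, if $J$ has a minimizer, it has one with target risk at least $cK^{1-q/2}\eta$. For positive losses, every minimizer has at least this risk.

Here and below, the condition $f_t=h^*$ is required only on the support of $p_t$. Some convention on ties is necessary, since $J=0$ is a pooled objective.

*Proof.* We outline the argument, which is given in full in Appendix B. Let $P(t)$ be the total cost that the objective assigns to a residual of size $t$, after capping the most expensive examples. The construction has two kinds of features.

A feature of the first kind is large on one source and small on the others. At a bounded cost to each of those others, their labels can be changed to agree on a wrong coefficient. They then outvote the informative source, unless $P(t)/t^q$ at least doubles between the two feature sizes. We include such features at $O(\log K)$ consecutive scales.

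If $P(t)/t^q$ doubles at every scale, the objective is too sensitive to large residuals. A feature of the second kind is very large on a rare event. Changing its contribution to the labels on that event is cheap in risk, but again forces a wrong coefficient.

Every feature has many independent copies. We show that losses chosen example by example can protect only a few of them. □

### 3.3 Consequences

**The hypothesis-discrepancy objective.** The hypothesis-discrepancy can be infinite on a linear space, so we also state the result for a bounded class.

**Corollary 1.** Take the marginals of Theorem 2, and let $\mathcal H$ be the linear functions with coefficient vector in a Euclidean ball of positive radius centred at $0$. For all sufficiently small $\eta$, the conclusions of Theorem 2 hold with $c/4$ in place of $c$. In particular, for each $\lambda\ge0$ there is a labelling of level $\eta$ for which every minimizer $(\alpha,h)$ of
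$$\sum_k\alpha_k\epsilon_k(h,f_k)+HDisc(p_t,p_\alpha;h)+\lambda\|\alpha\|_2\tag{4}$$
has target risk at least $(c/4)K^{1-q/2}\eta$.

*Proof.* See Appendix C. □

Expression (4) is the population version of objective (5) of [15], with the feature map fixed. Proposition 1 still applies on the ball and gives $2^q\eta$ for the worst-source rule.

**Other discrepancies.** Suppose that a bound $\epsilon_t(h,f)\le J(h)+r$ is valid for all $h$, where $J$ is pooled and $r$ does not depend on $h$. For the labelling of Theorem 2, its right side is at least $cK^{1-q/2}\eta$ at every $h$. Indeed, either $h$ has at least that target risk, or $J(h)+r\ge J(h^\circ)+r\ge\epsilon_t(h^\circ,f)$. Replacing the hypothesis-discrepancy by another label-free penalty therefore cannot recover the guarantee of Proposition 1.

**Finite samples.** An empirical sum of residual losses has form (2): add the losses of all observations at $x$ in source $k$, and divide by $p_k(x)$. The lower bound thus applies to every realization of the unlabeled samples, with the labelling chosen after that realization.

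## 4 Related works

**Weighted multi-source adaptation.** The closest work is [15]. Related weighted bounds and objectives appear in [11, 18]. These give upper bounds for particular penalties, whereas Theorem 2 holds for all penalties. Zhao et al. [20] instead take a maximum over sources, with a discrepancy term, a scheme that the authors of [15] expected to be suboptimal. Our results identify a setting in which taking the maximum of the source risks has a polynomial advantage.

**Limits of pooling and reweighting.** Mohri et al. [13] show that training on the uniform mixture can be worse than minimax training. Sagawa et al. [16] compare reweighting with minimax training in convex and nonconvex problems. Zhai et al. [19] study the failure of reweighting for overparameterized models. Hanneke and Kpotufe [8] show that naive pooling of source and target data can be suboptimal. Definition 1 is a multi-source condition in the spirit of their weak modulus of transfer.

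The lower bounds in [4, 7, 9] concern the statistical cost of not knowing which sources help. In our setting a simple rule succeeds, and the obstruction lies in the form of the objective. We know of no earlier lower bound growing with $K$ for the whole family (2).

**Domination inequalities.** The separation argument behind (1) is that of Pietsch's domination theorem, and the case $q=1$ is a standard use of Khintchine's inequality [6]. For $q=2$ in finite dimension, the results of Nemirovski, Roos and Terlaky [14] give (1) with a factor $O(\log K)$; see [10] for a statistical application. Dropping variables that belong to endangered constraints, as we do for $1<q<2$, is an idea of Beck [3]. Tightness of (1) alone would not imply Theorem 2, since a loose bound can have a good minimizer.

**Robust regression.** Generalized M-estimators are known to lose robustness to leverage points as the dimension grows [12]. Our second kind of feature uses this phenomenon. The new point is that resisting it is incompatible with letting one informative source prevail over many weak ones.

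## 5 Conclusion

For linear classes, covered targets and $1\le q<2$, the optimal worst-case ratio of target risk to label error among pooled objectives is $\Theta_q(K^{1-q/2})$. Source weights with the original loss already attain this order, while the worst-source rule has ratio at most $2^q$.

The lower bound uses adversarial labels and quasi-polynomial dimension, and its constant is not optimized. It does not cover learned nonlinear representations, the iterates of the alternating algorithm in [15], or example weights fitted to the labels as in [1]. It would be interesting to determine the price as a joint function of $K$ and the dimension.

## A Proof of Theorem 1

The variables $\sigma_j$ are independent uniform signs. We use Khintchine's inequality [17],
$$\mathbb E\Big|\sum_j\sigma_ja_j\Big|\ge\Big(\frac12\sum_ja_j^2\Big)^{1/2},\tag{5}$$
and the uniform convexity of $L_q$ for $1<q\le2$ [2],
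$$\tfrac12\big(\|y+v\|^2+\|y-v\|^2\big)\ge\|y\|^2+(q-1)\|v\|^2.\tag{6}$$

**Reduction to $K$ hypotheses.** Put $\Gamma=C_qK^{1-q/2}$. We will show that, for all $v_1,\dots,v_K\in\mathcal H$,
$$\max_k\sum_j\|v_j\|_k^q\le1\quad\Longrightarrow\quad\sum_j\|v_j\|_t^q\le\Gamma.\tag{7}$$

This implies the same statement for every finite family. Indeed, discard the $v_j$ whose source norms all vanish, since their target norms vanish too. Maximize $\sum_jz_j\|v_j\|_t^q$ over the bounded polytope
$$\Big\{z\ge0:\ \sum_jz_j\|v_j\|_k^q\le1\text{ for all }k\Big\}.$$
An optimal vertex has at most $K$ nonzero coordinates, and (7) applies to the corresponding functions $z_j^{1/q}v_j$.

As the finite family varies, the vectors
$$\Big(\sum_j\big(\|v_j\|_t^q-\Gamma\|v_j\|_k^q\big)\Big)_{k\le K}$$
form a convex cone in $\mathbb R^K$. By homogeneity, this cone misses the open positive orthant. Separation gives $\alpha\in\Delta$ having nonpositive inner product with the whole cone, which is (1).

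If $\hat h$ minimizes the $\alpha$-weighted risk, that risk is at most $\eta$. Minkowski's inequality gives $\sum_k\alpha_k\|\hat h-h^*\|_k^q\le2^q\eta$, and (1) gives the last claim of the theorem. It remains to prove (7).

**The case $q=1$.** The sum $y=\sum_j\sigma_jv_j$ has all source norms at most $1$. By covering, (5) and Cauchy–Schwarz,
$$1\ge\mathbb E_\sigma\|y\|_t\ge\frac1{\sqrt{2K}}\sum_j\|v_j\|_t .$$

**The case $1<q<2$.** Order the family by decreasing target norm. We prove that, for each $N\le K$,
$$\|v_N\|_t^2\le C_q'\,\frac{\log(2K/N)}N.\tag{8}$$
This gives (7), because
$$\sum_{N=1}^K\Big(\frac{\log(2K/N)}N\Big)^{q/2}\le K^{1-q/2}\int_0^1\Big(\frac{\log(2/s)}s\Big)^{q/2}ds$$
and the integral is finite.

*A potential.* For real $a$ and $z$,
$$|a+z|^q\le|a|^q+q\,\mathrm{sgn}(a)|a|^{q-1}z+2|z|^q,$$
since the derivative of $|\cdot|^q$ is $(q-1)$-Hölder with constant at most $2q$. Define
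$$\Phi_k(y)=(1+\|y\|_k^q)^{1/q},\qquad D_k(y,v)=\Phi_k(y)^{1-q}\,\mathbb E_{p_k}\big[\mathrm{sgn}(y)|y|^{q-1}v\big].$$
The map $D_k$ is linear in $v$, and $|D_k(y,v)|\le\|v\|_k$ by Hölder's inequality. Concavity of $s\mapsto s^{1/q}$ gives
$$\Phi_k(y+v)\le\Phi_k(y)+D_k(y,v)+2\|v\|_k^q.\tag{9}$$

*Blocks.* For each $k$, rank $1,\dots,N$ by decreasing $\|v_j\|_k$. For $l\ge0$, let the block $A_{k,l}$ consist of the indices with rank in $[2^l,2^{l+1})$. It has at most $2^l$ elements, each with $\|v_j\|_k\le2^{-l/q}$. With $\kappa=(2/q-1)/4>0$,
$$\sum_{j\in A_{k,l}}\|v_j\|_k^2\le2^{-4\kappa l}.$$

*The random sum.* Fix $\theta>0$. Starting from $y_0=0$, set
$$y_j=y_{j-1}+\xi_j\sigma_jv_j,\qquad M_{k,l}(j)=\sum_{i\le j,\ i\in A_{k,l}}\xi_i\sigma_iD_k(y_{i-1},v_i).$$
Here a block is *closed* from the first time that $M_{k,l}\ge\theta2^{-\kappa l}$. We put $\xi_j=0$ if $j$ lies in a block closed by time $j-1$, and $\xi_j=1$ otherwise. Thus $\xi_j$ depends only on earlier signs, and each $M_{k,l}$ is a martingale that stays constant once its block is closed.

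The increments of $M_{k,l}$ are at most $2^{-l/q}\le2^{-\kappa l}$, so $M_{k,l}(N)\le(\theta+1)2^{-\kappa l}$. Summing (9) and using covering, for every choice of signs,
$$\|y_N\|_t\le\max_k\Phi_k(y_N)\le3+\frac{\theta+1}{1-2^{-\kappa}}.\tag{10}$$

By Azuma's inequality, block $A_{k,l}$ is closed with probability at most $\exp(-\theta^24^{\kappa l}/2)$. Let
$$S_q=1+\sum_{l\ge0}2^l\exp(-4^{\kappa l})<\infty,\qquad\theta^2=2+2\log(2S_qK/N).$$
The expected number of indices with $\xi_j=0$ is then at most
$$K\sum_{l\ge0}2^l\exp(-\theta^24^{\kappa l}/2)\le N/2.$$
Applying (6) conditionally at each step gives
$$\mathbb E\|y_N\|_t^2\ge(q-1)\sum_{j\le N}\mathbb E[\xi_j]\,\|v_j\|_t^2\ge\frac{(q-1)N}2\|v_N\|_t^2.$$
Together with (10), this proves (8). □

## B Proof of Theorem 2

It suffices to treat $\eta=17$. For another level, put $\beta=(\eta/17)^{1/q}$ and apply that case to the losses $r\mapsto\rho_k(x,\beta r)$ and the penalty $h\mapsto\Omega(\beta h)$, or to their analogues in (3). Then multiply the labelling and all hypotheses by $\beta$.

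### B.1 The marginals

Set
$$b=(K/64)^{1/q}\ge1,\quad n=\lceil\log_2(8K)\rceil,\quad t_\ell=K^{1/q}b^\ell,\quad\pi_\ell=t_\ell^{-q}\quad(0\le\ell\le n),$$
$$\zeta=\frac{\pi_n}{4K},\qquad N=\lceil\zeta^{-2}\rceil,\qquad m=5(K+1)N^4+1.$$
The coordinates consist of $x_0$, a group $I_*$, and groups $I_{j,\ell}$ for $1\le j\le K$ and $0\le\ell<n$. Each group has $m$ coordinates. Since $1/\pi_n\le K^{n+1}$, the dimension is $K^{O(\log K)}$.

Under every marginal the coordinates are independent and symmetric. Under $p_k$ their absolute values are as follows.

| Coordinate | Absolute value |
|---|---|
| $x_0$ | $k$ |
| $i\in I_{k,\ell}$ | $t_{\ell+1}$ with probability $\pi_\ell$, otherwise $0$ |
| $i\in I_{j,\ell}$, $j\ne k$ | $4t_\ell$ with probability $\pi_\ell$, otherwise $0$ |
| $i\in I_*$ | $4t_n$ with probability $\pi_n$, otherwise $t_0$ |

Under $p_t$ we have $x_0=0$, and every other coordinate is $\pm s$ with $s=b/\sqrt{2K}$. The coordinate $x_0$ makes the $K+1$ supports disjoint. Labels specified separately on these supports therefore define a single function $f$.

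Identify $u\in\mathbb R^d$ with $x\mapsto\langle u,x\rangle$. Write $|u|^2=\sum_{i\ne0}u_i^2$, and let $e_i$ be the $i$-th basis vector.

**Covering.** Condition on the absolute values of the coordinates and use (5) with Jensen's inequality. The reverse Minkowski inequality in $L_{q/2}$ then gives
$$\|u\|_k^2\ge\frac12\Big(\mathbb E_{p_k}\Big(\sum_iu_i^2x_i^2\Big)^{q/2}\Big)^{2/q}\ge\frac12\sum_iu_i^2\|e_i\|_k^2 .$$
Every $i\ne0$ has $\|e_i\|_k\ge b$ for some $k$. Averaging over $k$ yields $\max_k\|u\|_k\ge s|u|$. On the target, (5) and $q\le2$ give
$$s|u|/\sqrt2\le\|u\|_t\le s|u|.$$
So the sources cover the target.

**Accurate hypotheses.** Let $U_i=\{u:|u-e_i|\le1/2\}$. We will always take $h^*=h^\circ+e_i$ for some $i\ne0$. If $u\notin U_i$, then
$$\epsilon_t(h^\circ+u,h^*)\ge\Big(\frac b{4\sqrt K}\Big)^q\ge\frac{K^{1-q/2}}{1024}>17cK^{1-q/2}.$$
Taking $u=0$ proves the first claim of the theorem. For the second, it remains to choose $h^\circ$, $i$ and the source labels so that $J(h^\circ+u)\ge J(h^\circ)$ for all $u\in U_i$.

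### B.2 A weight function protects few coordinates

**Lemma 1.** Fix a source $p_k$ and a group $I$. Let $a$ be the largest absolute value of the coordinates of $I$ under $p_k$. Put $E_i=\{|x_i|=a\}$ and $\pi=p_k(E_i)$. For every function $w$ with values in $[0,1]$, all but at most $5N^4$ indices $i\in I$ satisfy both
$$\mathbb E[w\mathbf 1_{E_i}]\le\pi\,\mathbb Ew+\zeta,\tag{11}$$
$$\mathbb E\big[w\,\mathbf 1_{E_i}\mathbf 1\{|\langle u,x\rangle|\ge a/4\}\big]\ge\frac\pi2\,\mathbb Ew-\zeta\qquad\text{for all }u\in U_i.\tag{12}$$
Expectations are under $p_k$.

*Proof.* For independent indicator variables $Y_i$, Bessel's inequality gives
$$\sum_i\big(\mathbb E[wY_i]-\mathbb Ew\,\mathbb EY_i\big)^2\le1.\tag{13}$$
Taking $Y_i=\mathbf 1_{E_i}$ shows that at most $N$ indices violate (11).

Suppose that a set $I'$ of $M=4N^4$ indices violates (12), with witnesses $u^{(i)}\in U_i$. By Cauchy–Schwarz, $\sum_{l\in I'\setminus\{i\}}|u_l^{(i)}|\le\sqrt M/2$. A uniformly random $N$-element subset $T\subset I'$ therefore satisfies
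$$\mathbb E_T\sum_{i\in T}\sum_{l\in T\setminus\{i\}}|u^{(i)}_l|\le\frac{N^2}{M^2}\cdot M\cdot\frac{\sqrt M}2=\frac14.$$
Fix $T$ for which this double sum is at most $1/4$. For $i\in T$, define
$$Z_i=\sum_{l\notin T}u_l^{(i)}x_l,\qquad Y_i=\mathbf 1\{x_i=a\,\mathrm{sgn}(Z_i)\},$$
where the sum runs over all coordinates outside $T$, and $\mathrm{sgn}(0)=1$.

Given the coordinates outside $T$, the $Y_i$ are independent with mean $\pi/2$. This conditional law does not depend on those coordinates, so the same holds unconditionally. If $Y_i=1$, then $E_i$ occurs and, since $u_i^{(i)}\ge1/2$,
$$|\langle u^{(i)},x\rangle|\ge|u_i^{(i)}x_i+Z_i|-a/4\ge a/4.$$
The failure of (12) thus gives $\mathbb E[wY_i]<\mathbb Ew\,\mathbb EY_i-\zeta$ for all $i\in T$. As $N\zeta^2\ge1$, this contradicts (13). The number of exceptions is at most $N+4N^4\le5N^4$. □

### B.3 Objectives of form (2)

Write $J=R+\Omega$, and let $h^\circ$ minimize $\Omega$. We will construct a labelling of level $17$ such that
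$$R(h^\circ+u)\ge2R(h^\circ)\qquad\text{for all }u\in U_i.\tag{14}$$
Since $R\ge0$, this gives $J(h^\circ+u)\ge J(h^\circ)$.

**Capping the losses.** For $t>0$, let $\tau_k(t)$ be the smallest $\tau\ge0$ with $p_k(\rho_k(\cdot,t)>\tau)\le1/K$. Define
$$B_k(t)=\{x:\rho_k(x,t)>\tau_k(t)\},\qquad w_{k,t}(x)=\min\{\rho_k(x,t),\tau_k(t)\},$$
$$P_k(t)=\mathbb E_{p_k}w_{k,t},\qquad P(t)=\sum_kP_k(t).$$
Then $p_k(B_k(t))\le1/K$. By minimality, $p_k(\rho_k(\cdot,t)\ge\tau_k(t))\ge1/K$, so $\tau_k(t)\le KP_k(t)$.

Apply Lemma 1 to $w_{k,t}/\tau_k(t)$ and use $K\zeta\le\pi/4$. In any given group, all but $5N^4$ indices satisfy
$$\mathbb E_{p_k}[w_{k,t}\mathbf 1_{E_i}]\le\tfrac54\pi P_k(t),\tag{15}$$
$$\mathbb E_{p_k}\big[w_{k,t}\mathbf 1_{E_i}\mathbf 1\{|\langle u,x\rangle|\ge a/4\}\big]\ge\tfrac14\pi P_k(t)\qquad\text{for all }u\in U_i.\tag{16}$$
If $\tau_k(t)=0$, both inequalities are trivial.

**Case 1: $P(t_{\ell+1})\le2b^qP(t_\ell)$ for some $\ell<n$.** By averaging, some source $j$ satisfies
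$$P_j(t_{\ell+1})+b^qP_j(t_\ell)\le3b^qP(t_\ell)/K.$$
Hence
$$P_j(t_{\ell+1})\le\tfrac3{64}P(t_\ell),\qquad P_j(t_\ell)\le\tfrac12P(t_\ell).\tag{17}$$

Choose $i\in I_{j,\ell}$ that satisfies:

- (16) for $w_{k,t_\ell}$, in each source $k\ne j$;
- (15) for $w_{j,t_{\ell+1}}$, in source $j$;
- (11) for the indicator of $B_j(t_{\ell+1})$, in source $j$.

These $K+1$ requirements exclude fewer than $m$ indices. Put $h^*=h^\circ+e_i$ and label the target by $h^*$. On every source $k\ne j$, put $f=h^\circ$. On source $j$, put
$$f(x)=h^\circ(x)+\big(x_i-2t_\ell\mathbf 1\{x_i>0\}\big)\,\mathbf 1\{x\notin B_j(t_{\ell+1})\}.$$
The term $2t_\ell\mathbf 1\{x_i>0\}$ is needed only in Section B.4.

*The level.* For $k\ne j$, we have $\epsilon_k(h^*,f)=\pi_\ell(4t_\ell)^q\le16$. On source $j$, (11) gives
$$\epsilon_j(h^*,f)\le\frac{\pi_\ell}2(2t_\ell)^q+t_{\ell+1}^q\Big(\frac{\pi_\ell}K+\zeta\Big)\le2+\frac{5b^q}{4K}\le3.$$

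*The comparison.* The residual of $h^\circ$ is nonzero only on source $j$, within $E_i\setminus B_j(t_{\ell+1})$. Its absolute value there is at most $t_{\ell+1}$. By (15) and (17),
$$R(h^\circ)\le\tfrac54\pi_\ell P_j(t_{\ell+1})\le\tfrac1{16}\pi_\ell P(t_\ell).\tag{18}$$
On a source $k\ne j$, the residual of $h^\circ+u$ is $\langle u,x\rangle$, and $a/4=t_\ell$. By monotonicity of the losses, (16) and (17), every $u\in U_i$ satisfies
$$R(h^\circ+u)\ge\tfrac14\pi_\ell\sum_{k\ne j}P_k(t_\ell)\ge\tfrac18\pi_\ell P(t_\ell).$$
This proves (14).

**Case 2: $P(t_{\ell+1})>2b^qP(t_\ell)$ for all $\ell<n$.** Since $\pi_{\ell+1}=b^{-q}\pi_\ell$ and $\pi_0=1/K$,
$$\pi_nP(t_n)\ge2^nP(t_0)/K\ge8P(t_0).\tag{19}$$
Choose $i\in I_*$ satisfying (16) for $w_{k,t_n}$ in all $K$ sources. Put $h^*=h^\circ+e_i$ and label the target by $h^*$. On source $k$, put
$$f(x)=h^\circ(x)+x_i\,\mathbf 1\{|x_i|=t_0,\ x\notin B_k(t_0)\}.$$

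*The level.* For every $k$,
$$\epsilon_k(h^*,f)\le\pi_n(4t_n)^q+t_0^q/K\le17.$$

*The comparison.* The residual of $h^\circ$ vanishes on $B_k(t_0)$ and has absolute value at most $t_0$ elsewhere. Hence
$$R(h^\circ)\le P(t_0).\tag{20}$$
On $E_i=\{|x_i|=4t_n\}$, the residual of $h^\circ+u$ is $\langle u,x\rangle$. By (16) and (19), every $u\in U_i$ satisfies
$$R(h^\circ+u)\ge\tfrac14\pi_nP(t_n)\ge2P(t_0).$$
This proves (14) again.

**Strictness.** If the losses are positive, then $P(t)>0$ for all $t>0$. In both cases $R(h^\circ+u)>0$, so (14) gives $J(h^\circ+u)>J(h^\circ)$.

### B.4 Objectives of form (3)

Let $(\alpha^\circ,h^\circ)$ minimize $\Omega$. Use the labelling of Section B.3 for this $h^\circ$ and the losses $\rho_k(x,r)=\alpha_k^\circ\rho(r)$. The sets $B_k(t)$ are empty, $P=\rho$, and
$$J(h^\circ)\le R(h^\circ)+\min\Omega .$$
For $u\in U_i$, we bound the loss of $h^\circ+u$ from below on every source. The bound then holds for all weights $\alpha$.

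In Case 1, first take $k\ne j$. With probability $\pi_\ell/2$, the coordinate $x_i$ is nonzero and has the sign of $\sum_{l\ne i}u_lx_l$. The absolute residual is then at least $2t_\ell$. On source $j$, the residual is
$$r(x)=\langle u,x\rangle-x_i+2t_\ell\mathbf 1\{x_i>0\}.$$
It satisfies $r(x)+r(-x)=2t_\ell$ whenever $x_i\ne0$. Since $p_j$ is symmetric, $|r(x)|\ge t_\ell$ with probability at least $\pi_\ell/2$. Combining these facts with (18),
$$J(h^\circ+u)-\min\Omega\ge\tfrac12\pi_\ell\rho(t_\ell),\qquad J(h^\circ)-\min\Omega\le\tfrac1{16}\pi_\ell\rho(t_\ell).$$

In Case 2, the same sign argument shows that on every source the absolute residual is at least $2t_n$ with probability at least $\pi_n/2$. By (19) and (20),
$$J(h^\circ+u)-\min\Omega\ge\tfrac12\pi_n\rho(t_n)\ge4\rho(t_0),\qquad J(h^\circ)-\min\Omega\le\rho(t_0).$$

In both cases $J(h^\circ+u)\ge J(h^\circ)$, strictly if $\rho$ is positive. □

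## C Proof of Corollary 1

Let $r_0$ be the radius of the ball. Extend the penalty by $+\infty$ outside the ball, and apply Appendix B at level $\eta/2$. Then $h^\circ$ lies in the ball, and
$$h^*=h^\circ+\beta e_i,\qquad\beta=(\eta/34)^{1/q}.$$
The choice of $i$ and the estimates on the data term depend only on the losses and on absolute residuals. We may therefore reflect the labelling about $h^\circ$, which replaces $\beta e_i$ by $-\beta e_i$.

Choose the sign so that the inner product of this increment with the coefficient vector of $h^\circ$ is nonpositive. The coefficient vector of $h^*$ then has Euclidean norm at most $\sqrt{r_0^2+\beta^2}$. Its projection $\tilde h$ onto the ball is at Euclidean distance at most $\beta^2/(2r_0)$.

The supports are fixed and finite. Hence all source and target norms of $\tilde h-h^*$ are $O(\beta^2)=o(\eta^{1/q})$ as $\eta\to0$, uniformly over the objectives. Keep the source labels and relabel the target by $\tilde h$. For sufficiently small $\eta$, the triangle inequality shows that this labelling has level $\eta$, and that
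$$\epsilon_t(h,\tilde h)<\tfrac c4K^{1-q/2}\eta\quad\Longrightarrow\quad\epsilon_t(h,h^*)<\tfrac c2K^{1-q/2}\eta .$$
Both conclusions of Theorem 2 follow with $c/4$.

Finally, minimizing (4) over $\alpha$ gives form (3) with the positive loss $\rho(r)=r^q$. Its penalty is continuous on the product of $\Delta$ and the ball, so it attains a finite minimum. □
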